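# What a Dirichlet Expert Learns: Fisher Consistency of Logit Adjustment with Random Label Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logit adjustment with a fixed target prior recovers the Bayes rule for that prior. DirMixE instead trains each expert with a target prior drawn from a Dirichlet distribution. We ask which classifier such an expert learns. For an arbitrary meta-distribution, we show that Fisher consistency is equivalent to a linear regression identity for the sampled prior ratios. With imbalanced training data and at least three classes, a Dirichlet expert turns out to be consistent for no test prior, with one exception: the Jeffreys distribution yields the Bayes rule for the square root of the training prior. We then determine the price of this failure. The worst-case ratio of an expert's error to the optimal error on its own Dirichlet component is exactly $\alpha_{\min}/(\alpha_{\min}-1)$ if $\alpha_{\min}>1$, and infinite otherwise. For a symmetric component, we compute the ratio at every imbalance level $\rho$. It is bounded for $\alpha>1$, logarithmic for $\alpha=1$, and of order $\rho^{1-\alpha}$ for $\alpha<1$. The lower bounds survive semi-variance regularization of any strength. Finally, we give two modified Dirichlet samplers that restore consistency.

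## 1 Introduction

A classifier trained on long-tailed data is often deployed under different, unknown class frequencies. Test-agnostic long-tail recognition [2] handles this by training several experts, each for one target label distribution. The usual justification is the Fisher consistency of logit adjustment [3], [4]: given unlimited data and capacity, each expert becomes the Bayes classifier for its target.

Yang et al. [1] proposed DirMixE, which replaces each fixed target with a Dirichlet distribution over targets. They motivate the loss by the fixed-prior argument and bound its generalization gap. However, an expert never receives the sampled prior as an input. It must fit all the sampled losses with one logit vector, so the fixed-prior argument no longer identifies the solution. **What does an expert trained with a random prior learn, and is it a Bayes classifier for anything?** We answer this question as follows.

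First, we characterize all consistent meta-distributions (Thm. 1 and Thm. 2). The characterization excludes Gaussian logit noise whenever the target differs from the training prior. On imbalanced data it also excludes every Dirichlet distribution except $\mathsf{Dir}(\frac12,\dots,\frac12)$.

Secondly, we find an exact identity for the logits of a Dirichlet expert (Thm. 3). The expert applies Bayes' formula after subtracting between zero and one from each Dirichlet parameter, by an amount that depends on the input.

On top of this, we compute the exact worst-case increase in error (Thm. 4), which has a phase transition at parameter one. The semi-variance term of DirMixE does not remove this increase (Thm. 5).

Finally, we show that Dirichlet sampling can be kept without losing consistency (Thm. 6). One sampler places the Dirichlet law on the ratio of the priors. The other lets it depend on the training label, and recovers the exact Bayes logits.

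## 2 Related Work

**Deterministic Logit Adjustment.** Menon et al. [3] proved consistency for the balanced error. LADE [4] and BalPoE [5] treat other fixed targets and products of experts. Cortes, Mohri and Zhong [6] showed that rescaling the offset breaks consistency for the balanced error, and proved excess-risk bounds for a family of adjusted losses. In all these results the offset is deterministic.

**Random Logit Adjustment.** Besides DirMixE, GCL [7] perturbs logits with class-dependent Gaussian-based noise. DirPA [8] adds a multiple of the logarithm of a symmetric Dirichlet vector when training on balanced data. We know of no characterization of consistency for such losses.

**Perturbed Losses.** Averaging cross-entropy over logit noise gives a Fenchel–Young loss, up to terms that do not involve the logits [9], [10]. Its minimizer matches the posterior *after* the associated nonlinear link is applied [9], [11]. This does not say whether the largest raw logit gives a Bayes decision. Sufficient conditions for that are known for permutation-symmetric losses and the ordinary error [12].

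In this paper, we give a necessary and sufficient condition for arbitrary noise and arbitrary target priors, together with exact error ratios in the Dirichlet case.

## 3 Problem Formulation

There are $C\ge2$ classes. The training prior $\pi$ has positive entries and imbalance ratio $\rho=\pi_{\max}/\pi_{\min}$. A **problem** is a choice of class-conditional densities $p_1,\dots,p_C$ on some input space, and $\eta(x)$ denotes its training posterior. Logits $f(x)$ may take the value $-\infty$, though not in every coordinate, and they predict a class in $\arg\max_j f_j(x)$. For a test prior $q$ with positive entries, let $\mathrm{Err}_q(f)$ be the error and $\mathrm{Err}_q^*$ the Bayes error.

**Experts.** Let $P\sim\mathcal E$ be a random prior, independent of the data, with $\mathbb E|\log P_j|<\infty$ for all $j$. The logit-adjusted risk of [1] is

$$
\mathcal R(f;P)=\mathbb E_{x,y}\left[-\log\frac{e^{f_y(x)}D_y}{\sum_k e^{f_k(x)}D_k}\right],\qquad D_j=\frac{\pi_j/P_j}{\sum_k\pi_k/P_k},
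$$

where $(x,y)$ follows the training distribution. The **expert** of $\mathcal E$ minimizes $\mathbb E\,\mathcal R(f;P)$ over all measurable $f$. It exists and is almost everywhere unique up to a common shift of the logits (Lem. 1). We add the semi-variance term in Sec. 4.4.

**Definition 1 (Consistency).** Given $\pi$, the meta-distribution $\mathcal E$ is *consistent for $q$* if its expert attains $\mathrm{Err}_q^*$ on every problem, however ties are broken.

Since the error is linear in the prior, $\mathbb E\,\mathrm{Err}_P(f)=\mathrm{Err}_{\mathbb EP}(f)$. For $\mathcal E=\mathsf{Dir}(\boldsymbol\alpha)$, put $S=\sum_j\alpha_j$ and $\bar q=\boldsymbol\alpha/S$, and define

$$
\Lambda(\boldsymbol\alpha,\pi)=\sup\frac{\mathrm{Err}_{\bar q}(\text{expert})}{\mathrm{Err}^*_{\bar q}},
$$

where the supremum is over problems with positive Bayes error. This compares the expert with the best single classifier **on the expert's own Dirichlet component**. Training with the fixed prior $\bar q$ gives ratio one.

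**Goal.** We aim to decide which $\mathcal E$ are consistent and to compute $\Lambda$.

## 4 Theoretical Analysis

Throughout, $c_j=\pi_j/q_j$. The proofs are in the appendices.

### 4.1 Consistent Meta-distributions

**Theorem 1 (Characterization).** *$\mathcal E$ is consistent for $q$ if and only if, for all $a\ne b$,*

$$
\mathbb E\big[D_a\mid (D_k)_{k\ne a,b}\big]=\frac{c_a}{c_a+c_b}(D_a+D_b)\quad\text{almost surely.}\tag{1}
$$

Thus any two classes must split their joint mass in the correct proportion on average, whatever happens to the others. This is a finite version of the *harness* property [13], and a conditional-mean version of neutrality [14]. For independent noise, the condition becomes explicit.

**Theorem 2 (Independent Noise).** *Let $C\ge3$ and $P_j=G_j/\sum_kG_k$. Suppose the $G_j>0$ are independent and $\mathbb E[G_j^{\epsilon}+G_j^{-\epsilon}]<\infty$ for some $\epsilon\in(0,1)$. Put $X_j=\pi_j/G_j$ and $\psi_j(t)=-\log\mathbb Ee^{-tX_j}$. Then $\mathcal E$ is consistent for $q$ if and only if the function $\psi_j/c_j$ does not depend on $j$.*

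**Remark 1.** The laws of the $X_j$ must be convolution powers of one another. When variances exist, $\mathrm{Var}(X_j)/(\mathbb EX_j)^2$ must therefore be proportional to $q_j/\pi_j$. For a balanced target, rarer classes need more noise.

**Corollary 1 (Dirichlet Experts).** *Let $C\ge3$. Then $\mathsf{Dir}(\boldsymbol\alpha)$ is consistent for $q$ if and only if one of the following holds:*

*a) $\alpha_j=\frac12$ for all $j$, and $q_j\propto\sqrt{\pi_j}$;*

*b) all $\alpha_j$ are equal, and both $\pi$ and $q$ are uniform.*

In particular, on imbalanced data with $C\ge3$, no Dirichlet distribution is consistent for its own mean.

**Corollary 2 (Gaussian Noise).** *Let $C\ge3$, and let the $\log G_j$ be independent Gaussians, not all degenerate. Then $\mathcal E$ is consistent for $q$ if and only if $q=\pi$ and the $X_j$ are identically distributed.*

**Remark 2 (Post-hoc Biases).** Adding a fixed vector $\beta$ to the trained logits amounts to replacing $\pi_j$ by $\pi_je^{-\beta_j}$ in $D$, with $c$ unchanged. Condition (1) involves only $D$ and the ratios $c_a/c_b$. By Cor. 1, when $C\ge3$ and $q\ne\pi$, no such bias makes a Dirichlet expert consistent for $q$ unless all $\alpha_j=\frac12$.

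### 4.2 The Prior Learned by a Dirichlet Expert

**Theorem 3 (Effective Prior).** *Let $f$ be the expert of $\mathsf{Dir}(\boldsymbol\alpha)$, and let $U_j=e^{f_j(x)}D_j/\sum_ke^{f_k(x)}D_k$. For almost every $x$,*

$$
e^{f_j(x)}\propto n_j(x)\,p_j(x),\qquad n_j(x)=\alpha_j-1+\frac{\mathbb E\,U_j^2}{\mathbb E\,U_j},\tag{2}
$$

*where we set $n_j(x)=\alpha_j$ if $p_j(x)=0$. Moreover, $n_j(x)>0$ and*

$$
\alpha_j-1+\eta_j(x)\le n_j(x)\le\alpha_j,\qquad \mathrm{Err}_{\bar q}(f)-\mathrm{Err}^*_{\bar q}\le \frac CS.
$$

The randomization is thus nearly harmless when all parameters are large. Near $\alpha_j=1$, however, it can remove almost all of the prior weight of a class.

### 4.3 The Exact Price of Dirichlet Sampling

**Theorem 4 (Worst-case Error Ratio).** *Let $C\ge2$.*

*a) For every $\boldsymbol\alpha$,*

$$
\sup_\pi\Lambda(\boldsymbol\alpha,\pi)=\begin{cases}\alpha_{\min}/(\alpha_{\min}-1),&\alpha_{\min}>1,\\ \infty,&\alpha_{\min}\le1.\end{cases}
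$$

*b) Let $\boldsymbol\alpha=(\alpha,\dots,\alpha)$, and let $Y$ be the ratio of two independent $\mathrm{Gamma}(\alpha)$ variables. For every $\pi$,*

$$
\Lambda(\boldsymbol\alpha,\pi)=\Lambda_\alpha(\rho):=\frac{\mathbb E[Y/(\rho+Y)]}{\mathbb E[1/(\rho+Y)]}.
$$

*c) We have $\Lambda_{1/2}(\rho)=\sqrt\rho$ and, for $\rho>1$, $\Lambda_1(\rho)=\frac{\rho\log\rho-\rho+1}{\rho-1-\log\rho}$. As $\rho\to\infty$,*

$$
\Lambda_\alpha(\rho)\sim\begin{cases}\alpha/(\alpha-1),&\alpha>1,\\ \log\rho,&\alpha=1,\\ \dfrac{\Gamma(1-\alpha)\Gamma(2\alpha)}{\Gamma(\alpha)}\,\rho^{1-\alpha},&\alpha<1.\end{cases}
$$

**Remark 3.** Part b) covers the uniform expert of DirMixE, for which $\alpha=S/C$. Take $C=\rho=100$, as in CIFAR-100-LT. The ratio is about $3.83$ at $S=100$, and at most $100/99$ at the default $S=10^4$. The ablation in [1] also finds a large loss of accuracy at small $S$. Our worst-case result agrees with that finding in direction, but does not establish its cause.

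### 4.4 The Effect of Semi-variance Regularization

The full DirMixE objective draws one of finitely many components $\xi$, each with positive probability, and then draws $P\sim\mathsf{Dir}(\boldsymbol\alpha^{(\xi)})$. With $R=\mathcal R(f^{(\xi)};P)$, its population form is

$$
J=\mathbb ER+\lambda\,\mathbb E\big[(R-\mathbb ER)_+^2\big].
$$

**Theorem 5 (Full Objective).** *Fix a component $i$ and write $\boldsymbol\alpha=\boldsymbol\alpha^{(i)}$.*

*a) Let $\lambda\ge0$ be arbitrary. If $\mathsf{Dir}(\boldsymbol\alpha)$ is not consistent for $q$, then on some problem every minimizer of $J$ has $\mathrm{Err}_q(f^{(i)})>\mathrm{Err}_q^*$. Moreover, the worst-case error ratio of $f^{(i)}$ under $\bar q$ is at least $\Lambda(\boldsymbol\alpha,\pi)$.*

*b) At a minimizer of $J$, let $\delta=\mathbb E(R-\mathbb ER)_+$. Suppose $2\lambda\delta<1$, and put $\gamma=2\lambda/(1-2\lambda\delta)$. Then $e^{f_j^{(i)}(x)}\propto n_j(x)p_j(x)$ almost everywhere, for positive $n_j$ satisfying*

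$$
\alpha_j-1-\gamma\le n_j(x)\le\alpha_j+\gamma.
$$

*Consequently, $\mathrm{Err}_{\bar q}(f^{(i)})-\mathrm{Err}^*_{\bar q}\le(1+\gamma)C/S$.*

The hypothesis in b) holds for all small $\lambda$, because $\delta\le\mathbb ER\le J$, and $J$ is at most its value at zero logits.

### 4.5 Consistent Dirichlet Samplers

DirMixE averages logits at test time, so the values of the logits matter as well as their order. We call a sampler **exact for $q$** if its risk minimizer satisfies $e^{f_j}\propto q_jp_j$ on every problem. Let $\Delta(f)$ denote the expected loss of $f$ under the sampler, minus its minimum.

**Theorem 6 (Two Repairs).**

*a) For every $\kappa>0$, drawing $D\sim\mathsf{Dir}(\kappa\pi_1/q_1,\dots,\kappa\pi_C/q_C)$ is consistent for $q$. Every consistent $\mathcal E$ satisfies, for all $f$,*

$$
\mathrm{Err}_q(f)-\mathrm{Err}^*_q\le\max_j\frac{q_j}{\pi_j}\cdot\sqrt{2\Delta(f)}.
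$$

*b) A meta-distribution independent of the data is exact for $q$ only if $P=q$ almost surely.*

*c) For an example with label $y$, draw $P\sim\mathsf{Dir}(\boldsymbol\alpha+\mathbf 1-\mathbf e_y)$. This sampler is exact for $\bar q$, for every $\boldsymbol\alpha$, and for all $f$,*

$$
\mathrm{Err}_{\bar q}(f)-\mathrm{Err}^*_{\bar q}\le2\max_j\frac{\bar q_j}{\pi_j}\cdot\sqrt{(1+1/\alpha_{\min})\,\Delta(f)}.
$$

For a fixed uniform prior, the inequality in a) is the bound of [6] for the logit-adjusted loss over all measurable functions. It therefore extends to every consistent random prior with the same constant.

### 4.6 Discussions

**Novelty and Scope.** The new results are the characterization of consistency, the Dirichlet classification, identity (2), the exact error ratios and the two repairs. When $q=\pi$, the first repair reduces to the sampler of [8] with unit scale. All results concern individual experts at the population level, and leave room for finite-sample benefits of noise. We do not determine $\Lambda(\boldsymbol\alpha,\pi)$ for a fixed $\pi$ and unequal parameters, nor do we analyze the learned test-time weights.

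**Existing Results Used in the Proofs.** Lem. 1 is a case of Fenchel–Young theory [9]–[11], proved here for completeness. The condition in Thm. 2 is the classical condition for linear regression of an independent summand on a sum [15]. Thm. 3 uses Stein-type integration by parts for the gamma law [16]. Thm. 6c) adapts the conditioning idea behind McFadden's sampling of alternatives [17], and uses an entropy contraction inequality [18].

## 5 Conclusion

Randomizing the target prior preserves the Bayes rule exactly when the regression identity (1) holds. The Dirichlet sampling in DirMixE violates this identity on imbalanced data. Its worst-case cost is governed by the smallest Dirichlet parameter, and becomes unbounded when that parameter falls to one. Changing what is sampled, or conditioning the sample on the label, removes the bias.

## Appendix A: Basic Lemmas

Write $v=e^{f(x)}\in[0,\infty)^C\setminus\{0\}$, and define

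$$
U_j(v)=\frac{v_jD_j}{\langle v,D\rangle},\qquad\Phi(v)=\mathbb E\,U(v),\qquad r_j(v)=\frac{\Phi_j(v)}{c_j}.
$$

The conditional risk at posterior $\eta$ is $L(v;\eta)=-\sum_j\eta_j\mathbb E\log U_j(v)$.

**Lemma 1.** *For every $\eta$, the function $L(\cdot;\eta)$ has a minimizer $v^*$. It is unique up to scale and is characterized by $\Phi(v^*)=\eta$. Moreover,*

$$
L(v;\eta)-L(v^*;\eta)=\mathbb E\,\mathrm{KL}\big(U(v^*)\,\|\,U(v)\big)\ge\mathrm{KL}\big(\eta\,\|\,\Phi(v)\big).\tag{3}
$$

*Proof.* Put $v_j=e^{z_j}$ on the support of $\eta$ and $v_j=0$ elsewhere. Then $L\ge\max_jz_j-\langle\eta,z\rangle-\text{const}$, so $L$ is coercive modulo common shifts of $z$. Its gradient $\Phi(v)-\eta$ therefore vanishes at some $v^*$.

Now take any $v^*$ with $\Phi(v^*)=\eta$. If $v$ vanishes somewhere on the support of $\eta$, all terms in (3) are infinite. Otherwise, on that support, $\log(U_j(v^*)/U_j(v))$ equals $\log(v_j^*/v_j)$ plus a bounded random term that does not depend on $j$. Averaging it with weights $\eta_j$ or with weights $U_j(v^*)$ thus gives the same expectation. This proves the equality in (3), and its right side vanishes only when $v\propto v^*$. The inequality follows from joint convexity of KL. ∎

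Hence $\Phi$ is a continuous bijection of the simplex, and so a homeomorphism. The expert is given by $v=\Phi^{-1}(\eta(x))$.

**Reduction to one input.** Let $p=\sum_j\pi_jp_j$. At the expert, $q_jp_j(x)=p(x)r_j(v)$, so predicting $a$ incurs the error density $p(x)\sum_{j\ne a}r_j(v)$.

Conversely, every $v$ occurs in some problem. Put $\eta=\Phi(v)$, take $0<\varepsilon<\pi_{\min}$, and define a problem on $\{0,1,\dots,C\}$ by

$$
p_j(0)=\varepsilon\eta_j/\pi_j,\qquad p_j(j)=1-p_j(0).\tag{4}
$$

Input $0$ has mass $\varepsilon$ and posterior $\eta$. Every other input has a deterministic label, which the expert predicts correctly. It follows that consistency is equivalent to $\arg\max v\subseteq\arg\max r(v)$ for all $v$. It also follows that, with $q=\bar q$,

$$
\Lambda(\boldsymbol\alpha,\pi)=\sup_{v}\ \max_{a\in\arg\max v}\ \frac{\sum_{j\ne a}r_j(v)}{\min_b\sum_{j\ne b}r_j(v)},\tag{5}
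$$

where $v$ has at least two positive entries. By slightly increasing $v_a$, any violation of consistency can be realized without a tie, and any ratio in (5) can be approached without a tie.

We will repeatedly use Chebyshev's association inequality: reweighting a distribution on the line by a nondecreasing function does not lower the mean of a nondecreasing function.

**Lemma 2.** *For a random variable $Y>0$, let $\mu_Y(s)=\mathbb E[\frac{Y}{s+Y}]/\mathbb E[\frac1{s+Y}]$ for $s>0$. Then $\mu_Y$ is strictly increasing unless $Y$ is constant, and $\mu_Y(s)\to\mathbb EY\in(0,\infty]$ as $s\to\infty$. If $v$ has support $\{a,b\}$, then*

$$
\frac{r_b(v)}{r_a(v)}=\frac{q_bv_b}{q_av_a}\ \mu_{P_a/P_b}\!\left(\frac{\pi_av_a}{\pi_bv_b}\right).\tag{6}
$$

*Proof.* The quantity $\mu_Y(s)$ is the mean of $Y$ under the weight $1/(s+Y)$. Passing to $s'>s$ multiplies this weight by $(s+Y)/(s'+Y)$, which is strictly increasing in $Y$. For the limit, multiply both expectations by $s$ and use monotone convergence. Finally, with $Y=P_a/P_b$ and $s=\pi_av_a/(\pi_bv_b)$, we have $\Phi_b=\mathbb E\frac Y{s+Y}$ and $\Phi_a=\mathbb E\frac s{s+Y}$, which gives (6). ∎

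For $G\sim\mathrm{Gamma}(\alpha)$ and $t>0$, define

$$
F(t)=\mathbb Ee^{-t/G},\qquad h=-F'/F,\qquad m(t)=t\,h(t).
$$

A dot denotes the operator $t\,d/dt$.

**Lemma 3.** *The function $h$ is decreasing, $m$ is nondecreasing, and*

$$
\dot m=m^2+\alpha m-t.\tag{7}
$$

*For $s\ge1$, the ratio $h(t)/h(st)$ is nondecreasing in $t$ if $\alpha\ge\frac12$, and nonincreasing if $\alpha<\frac12$.*

*Proof.* Integrating the $g$-derivative of $g^{\alpha-1}e^{-g-t/g}$ over $(0,\infty)$ gives $tF''+(1-\alpha)F'=F$, which is (7). The quantity $-h'$ is the variance of $1/G$ under an exponential tilt, so it is positive.

Let $E$ be an independent standard exponential variable. Then $F(e^u)$ is the survival function of $\log G+\log E$. Both summands have log-concave densities, so $F(e^u)$ is log-concave and $m$ is nondecreasing. Hence

$$
\chi:=\dot m/m=1+\dot h/h\in[0,1).
$$

By (7), $\chi=m+\alpha-t/m$. Differentiating twice gives

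$$
\dot\chi=(2m+1-\chi)(\chi-\tfrac12)-(\alpha-\tfrac12)(1-\chi),
$$

$$
\ddot\chi=2m\chi(\chi-\tfrac12)+(m+t/m+1-\chi)\,\dot\chi.
$$

Let $\sigma=1$ if $\alpha\ge\frac12$ and $\sigma=-1$ otherwise, and put $y=\sigma(\chi-\frac12)$. The first equation gives $\dot y\le(2m+1-\chi)y$. If $y(t_0)<0$, then $\dot y\le2m(t_0)y(t_0)<0$ for all $t\ge t_0$. This contradicts the boundedness of $\chi$, so $y\ge0$.

If $\sigma\dot\chi(t_0)>0$, the second equation now gives $\sigma\dot\chi\ge\sigma\dot\chi(t_0)$ for all $t\ge t_0$, again contradicting boundedness. Thus $\sigma\chi$ is nonincreasing. The last claim follows because the dot derivative of $\log(h(t)/h(st))$ is $\chi(t)-\chi(st)$. ∎

## Appendix B: Proof of the Consistency Results

### B.1 Proof of Thm. 1

We show that consistency and (1) are both equivalent to

$$
v_a=v_b\ \Longrightarrow\ r_a(v)=r_b(v)\qquad\text{for all }v,a,b.\tag{8}
$$

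Put $B=D_a/c_a-D_b/c_b$ and $\mathcal G=\sigma(D_k:k\ne a,b)$. Since $D_a+D_b$ is $\mathcal G$-measurable, (1) says that $\mathbb E[B\mid\mathcal G]=0$.

**Consistency implies (1).** Take $v_a=v_b=1$ and $v_k=1-t_k$ for the other classes, with $t_k\in[0,\frac12]$. Both $a$ and $b$ maximize $v$, so both maximize $r$. Hence

$$
\mathbb E\left[\frac{B}{1-\sum_{k\ne a,b}t_kD_k}\right]=0.
$$

The left side is a power series in $(t_k)$ that converges absolutely for $\max_k|t_k|<1$. All its coefficients vanish, so $B$ is orthogonal to every polynomial in the bounded vector $(D_k)_{k\ne a,b}$. These polynomials are dense in $L^2(\mathcal G)$, which gives (1).

**(1) implies (8).** If $v_a=v_b$, then $\langle v,D\rangle$ is $\mathcal G$-measurable. Therefore $r_a-r_b=\mathbb E[v_aB/\langle v,D\rangle]=0$.

**(8) implies consistency.** Let $a$ maximize $v$, and let $b\neq a$. If $v_b=0$, then $r_b=0$. Otherwise, lower $v_a$ to $v_b$ and call the result $v'$. This lowers $U_a$ and raises $U_b$, so $r_a(v)\ge r_a(v')=r_b(v')\ge r_b(v)$. ∎

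### B.2 Proof of Thm. 2

We have $U_j=v_jX_j/\langle v,X\rangle$. Writing $1/T=\int_0^\infty e^{-tT}dt$ and using independence gives, for $v_j>0$,

$$
\Phi_j(v)=v_j\int_0^\infty\psi_j'(v_jt)\exp\Big(-\sum_k\psi_k(v_kt)\Big)dt.
$$

If $\psi_j/c_j$ does not depend on $j$, then (8) follows at once.

Conversely, assume (8) and fix distinct $a,b,k$. Take $v_a=v_b=1$, $v_k=s>0$, and all other entries zero. Then

$$
\int_0^\infty g(t)\,\mathbb Ee^{-stX_k}\,dt=0,\qquad g=\Big(\frac{\psi_a'}{c_a}-\frac{\psi_b'}{c_b}\Big)e^{-\psi_a-\psi_b}.
$$

For $0<z<\epsilon$,

$$
\int_0^\infty|g(t)|t^{-z}dt\le\sum_{j\in\{a,b\}}\frac1{c_j}\int_0^\infty\mathbb E[X_je^{-tX_j}]\,t^{-z}dt=\Gamma(1-z)\sum_{j\in\{a,b\}}\frac{\mathbb EX_j^z}{c_j}<\infty.
$$

We may therefore multiply by $s^{z-1}$, integrate over $s$, and apply Fubini's theorem to obtain

$$
\Gamma(z)\,\mathbb E[X_k^{-z}]\int_0^\infty g(t)t^{-z}dt=0.
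$$

The last integral is analytic on $0<\mathrm{Re}\,z<\epsilon$ and vanishes for real $z$, so it vanishes on the whole strip. Uniqueness of the Mellin transform gives $g=0$. Since $\psi_j(0)=0$, we conclude that $\psi_a/c_a=\psi_b/c_b$. ∎

### B.3 Proof of Cor. 1

Apply Thm. 2 with $G_j\sim\mathrm{Gamma}(\alpha_j)$. For $\alpha=\frac12$, the variable $1/G$ has a Lévy distribution and $F(t)=e^{-2\sqrt t}$. Thus $\psi_j(t)=2\sqrt{\pi_jt}$, which proves sufficiency in case a). In case b), the $X_j$ are identically distributed and all $c_j=1$.

For necessity, write $\psi_j=c_j\psi$ and $M=\dot\psi$. Applying (7) at $\pi_jt$ gives

$$
\dot M=c_jM^2+\alpha_jM-q_jt\qquad\text{for every }j.\tag{9}
$$

In particular, $M$ is not constant.

If all $c_j$ are equal, then $q=\pi$ and the variables $G_j/\pi_j$ have the same law. Their shapes $\alpha_j$ and rates $\pi_j$ must then agree, which is case b).

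Otherwise, fix any $a$ and choose $b$ with $c_b\ne c_a$. Subtracting two copies of (9) gives

$$
(c_a-c_b)M^2+(\alpha_a-\alpha_b)M=(q_a-q_b)t.
$$

Since $M$ is continuous and nonconstant, $q_a\ne q_b$. Hence $t=A_2M^2+A_1M$ for constants with $A_2\ne0$. Take the dot derivative, insert (9), and eliminate $t$:

$$
A_2M^2+A_1M=(2A_2M+A_1)\big[(c_a-q_aA_2)M^2+(\alpha_a-q_aA_1)M\big].
$$

This is a polynomial identity, because $M$ takes an interval of values. The cubic, quadratic and linear coefficients give, in turn,

$$
c_a=q_aA_2,\qquad\alpha_a-q_aA_1=\tfrac12,\qquad A_1=0.
$$

So $\alpha_a=\frac12$, and $\pi_a/q_a^2=A_2=t/M(t)^2$ does not depend on $a$. This is case a). ∎

### B.4 Proof of Cor. 2

Sufficiency follows from Thm. 2. For necessity, Thm. 2 shows that each cumulant of $X_j$ is proportional to $c_j$. In particular, no $X_j$ is degenerate.

A lognormal variable with mean $\mu$ and log-variance $\log\omega$ has cumulants

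$$
k_1=\mu,\qquad k_2=\mu^2(\omega-1),\qquad k_3=\mu^3(\omega-1)^2(\omega+2).
$$

The ratios $k_1k_3/k_2^2=\omega+2$ and $k_2/k_1=\mu(\omega-1)$ must be the same for all $j$. The $X_j$ therefore have the same law, so $c$ is constant and $q=\pi$. ∎

## Appendix C: Proof of the Error Bounds

Let $G_j\sim\mathrm{Gamma}(\alpha_j)$ be independent. Put $V_j=1/G_j$, $w_j=\pi_jv_j$ and $T=\sum_kw_kV_k$, so that $U_j=w_jV_j/T$.

### C.1 Proof of Thm. 3

Fix $j$ with $w_j>0$, and regard $T$ as a function of $g=G_j$. Since $1/T\le g/w_j$, the function $w_jg^{\alpha_j-1}e^{-g}/T$ vanishes at $0$ and at $\infty$, for every $\alpha_j>0$. Its derivative is

$$
g^{\alpha_j-1}e^{-g}\big[(\alpha_j-1)U_j+U_j^2-w_j/T\big].
$$

Integrating over $g$, and then over the other coordinates, yields

$$
w_j\,\mathbb E[1/T]=(\alpha_j-1)\,\mathbb EU_j+\mathbb EU_j^2.
$$

By Lem. 1, $\mathbb EU_j=\eta_j\propto\pi_jp_j$. This proves (2) and $n_j>0$. The bounds on $n_j$ follow from $\eta_j^2\le\mathbb EU_j^2\le\eta_j$.

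If the expert predicts $a$ and $b$ is a Bayes class, then

$$
\alpha_ap_a\ge n_ap_a\ge n_bp_b\ge(\alpha_b-1)p_b.
$$

The excess error density is thus at most $p_b/S\le\sum_jp_j/S$, which integrates to $C/S$. ∎

### C.2 Proof of Thm. 4a)

Suppose $\alpha_{\min}>1$, and put $K=\alpha_{\min}/(\alpha_{\min}-1)$. Thm. 3 gives $n_j\le\alpha_j\le Kn_j$. With $a,b$ as above,

$$
\sum_{j\ne a}\alpha_jp_j\le K\sum_{j\ne a}n_jp_j\le K\sum_{j\ne b}n_jp_j\le K\sum_{j\ne b}\alpha_jp_j.
$$

This proves the upper bound.

For the lower bound, take any $a\ne b$ and $v=\mathbf e_a+\mathbf e_b$. By (5) and (6),

$$
\Lambda(\boldsymbol\alpha,\pi)\ge\frac{\alpha_b}{\alpha_a}\,\mu_{G_a/G_b}(\pi_a/\pi_b).\tag{10}
$$

Choose $b$ with $\alpha_b=\alpha_{\min}$ and let $\pi_a/\pi_b\to\infty$. By Lem. 2, the right side tends to $\alpha_b\mathbb E[1/G_b]$. This equals $K$ if $\alpha_b>1$, and is infinite otherwise. ∎

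### C.3 Proof of Thm. 4b)

The lower bound is (10), with $a$ a most frequent class and $b$ a rarest class. For the upper bound, write $\Lambda_*=\Lambda_\alpha(\rho)$. By symmetry $\Lambda_\alpha(1)=1$, so $\Lambda_*\ge1$ by Lem. 2.

**Step 1: Reduction to two parameters.** In (5), let $a$ be the predicted class and $b$ a Bayes class. We may assume $a\ne b$. Scale $v$ so that $w_b=1$, and put $s=w_a$ and $Z=\sum_{k\ne a,b}w_kV_k$. Since $v_a\ge v_b$, we have $s\ge\pi_a/\pi_b$. As $\bar q$ is uniform, we may rescale $r$ to $r_j=\pi_b\Phi_j/\pi_j$. Then

$$
r_b=\mathbb E\frac{V_b}T,\qquad r_a\ge\max\Big(1,\frac s\rho\Big)\mathbb E\frac{V_a}T,\qquad\sum_{k\ne a,b}r_k\ge\frac1\rho\,\mathbb E\frac ZT.
$$

We must prove $r_b\le\Lambda_*r_a+(\Lambda_*-1)\sum_{k\ne a,b}r_k$.

Condition on $Z=z$, which is independent of $(V_a,V_b)$, and put $\zeta=z/\rho$. With $T=sV_a+V_b+z$ and $Q_s(t)=F(t)F(st)e^{-zt}$, define

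$$
I_a=\mathbb E\frac{V_a}T=\int_0^\infty Q_s(t)h(st)\,dt,\qquad I_b=\mathbb E\frac{V_b}T=\int_0^\infty Q_s(t)h(t)\,dt,
$$

and $I_0=\mathbb E[\zeta/T]=\zeta\int_0^\infty Q_s$. These satisfy $sI_a+I_b+\rho I_0=1$. It suffices to show, for all $s>0$ and $z\ge0$, that

$$
I_b\le\Lambda_*\max(1,s/\rho)\,I_a+(\Lambda_*-1)I_0.\tag{11}
$$

For $s\le1$ this holds because $h$ is decreasing, so that $I_b\le I_a$.

**Step 2: The case $s\ge\rho$.** Here (11) is equivalent to

$$
\rho I_b-sI_a\le(\Lambda_*-1)(1-I_b).\tag{12}
$$

At $s=\rho$ and $z=0$, it is an equality by the definition of $\Lambda_*$. At $s=\rho$, the left side equals $\rho\int Q_\rho(t)(h(t)-h(\rho t))\,dt$, which is nonincreasing in $z$. The right side is nondecreasing in $z$. So (12) holds at $s=\rho$ for all $z$. Increasing $s$ lowers $I_b$ and raises $sI_a$, which preserves (12).

**Step 3: The case $1<s<\rho$ and $\alpha\ge\frac12$.** The ratio $I_b/I_a$ is the mean of $h(t)/h(st)$ under the density proportional to $Q_s(t)h(st)$. This function is nondecreasing by Lem. 3, so the factor $e^{-zt}$ can only lower its mean. Hence $I_b/I_a\le\Lambda_\alpha(s)\le\Lambda_*$, which gives (11).

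**Step 4: The case $1<s<\rho$ and $\alpha<\frac12$.** Let $\nu_s$ be the probability measure with density proportional to $Q_s(t)(h(t)+\zeta)$. Then

$$
\frac{I_a+I_0}{I_b+I_0}=\int k_s\,d\nu_s,\qquad k_s(t)=\frac{h(st)+\zeta}{h(t)+\zeta}=1-\Big(1-\frac{h(st)}{h(t)}\Big)\frac{h(t)}{h(t)+\zeta}.
$$

By Lem. 3, both factors in the last product are nonnegative and nonincreasing. So $k_s$ is nondecreasing. Also $k_s\ge k_\rho$, since $h$ is decreasing.

The density ratio $d\nu_\rho/d\nu_s$ is proportional to $F(\rho t)/F(st)$. It is nonincreasing, because its logarithm has dot derivative $m(st)-m(\rho t)\le0$. Therefore

$$
\int k_s\,d\nu_s\ge\int k_s\,d\nu_\rho\ge\int k_\rho\,d\nu_\rho\ge\frac1{\Lambda_*},
$$

where the last inequality is Step 2 at $s=\rho$. This proves (11). ∎

### C.4 Proof of Thm. 4c)

For $\alpha=\frac12$ we have $h(t)=t^{-1/2}$, so $I_b/I_a=\sqrt\rho$ at $s=\rho$.

In general, $Y$ has density $y^{\alpha-1}(1+y)^{-2\alpha}/\mathrm B(\alpha,\alpha)$. For $\alpha=1$, partial fractions give $\mathbb E\frac1{\rho+Y}=\frac{\rho-1-\log\rho}{(\rho-1)^2}$. The stated formula then follows from $\mathbb E\frac Y{\rho+Y}=1-\rho\,\mathbb E\frac1{\rho+Y}$.

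For $\alpha>1$, Lem. 2 gives the limit $\mathbb EY=\alpha/(\alpha-1)$.

For $\alpha<1$, substitute $y=\rho u$. By monotone convergence,

$$
\rho^\alpha\,\mathbb E\frac Y{\rho+Y}=\frac1{\mathrm B(\alpha,\alpha)}\int_0^\infty\frac{u^\alpha\,du}{(1+u)(u+1/\rho)^{2\alpha}}\longrightarrow\frac{\Gamma(\alpha)\Gamma(1-\alpha)}{\mathrm B(\alpha,\alpha)}.
$$

Together with $\rho\,\mathbb E\frac1{\rho+Y}\to1$, this proves the claim. ∎

## Appendix D: Proof of Thm. 5

**Part a).** Choose $v$ with a unique largest entry that violates consistency, or that nearly attains (5), and use problem (4). The function $J$ is lower semicontinuous on a finite product of simplices, so it has a minimizer.

The experts for $\lambda=0$ have zero loss away from input $0$. For them, $R$ equals $\varepsilon$ times a square-integrable variable that does not depend on $\varepsilon$. Hence $\min J\le\min\mathbb ER+O(\varepsilon^2)$.

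Since $J\ge\mathbb ER$, every minimizer of $J$ has excess mean risk $O(\varepsilon^2)$. The conditional excess risk of its $i$-th expert is therefore $O(\varepsilon)$ at every input. By (3) and the continuity of $\Phi^{-1}$, the normalized scores of this expert converge to those for $\lambda=0$ as $\varepsilon\to0$. For small $\varepsilon$ the predictions coincide. The error ratio of these predictions does not depend on $\varepsilon$, which proves both claims.

**Part b).** Let $\mathbb E_i$ denote expectation given $\xi=i$, and use the notation of App. C. Define

$$
W=1+2\lambda\big((R-\mathbb ER)_+-\delta\big)\ge1-2\lambda\delta>0.
$$

Perturb $f^{(i)}_j$ by $t\mathbf 1_A(x)$ for a measurable set $A$. This changes $R$ by at most $|t|$, with derivative $\mathbf 1_{\xi=i}\,\mathbb E_x[\mathbf 1_A(U_j-\eta_j)]$ at $t=0$. Dominated convergence gives $dJ/dt=\mathbb E[W\,dR/dt]$. As $A$ is arbitrary, optimality implies

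$$
\mathbb E_i[WU_j]=\eta_j\,\mathbb E_iW\quad\text{for almost every }x.
$$

In particular, $w_j>0$ exactly when $\eta_j>0$.

As a function of $G$, the risk satisfies $G_j\partial_jR=\pi_j-\mathbb E_xU_j\in[-1,1]$. So $W$ is locally Lipschitz, grows at most logarithmically at $0$ and $\infty$, and satisfies $|G_j\partial_jW|\le2\lambda\le\gamma W$ almost everywhere. The integration by parts in App. C.1 therefore remains valid with an extra factor $W$, and gives

$$
w_j\,\mathbb E_i[W/T]=\mathbb E_i\big[WU_j(\alpha_j-1+U_j)\big]+\mathbb E_i\big[U_jG_j\partial_jW\big].
$$

For $\eta_j>0$, divide by $\mathbb E_i[WU_j]$ to obtain

$$
n_j:=\frac{w_j\,\mathbb E_i[W/T]}{\eta_j\,\mathbb E_iW}\in[\alpha_j-1-\gamma,\ \alpha_j+\gamma].
$$

For $\eta_j=0$, set $n_j=\alpha_j$. If the prediction $a$ differs from a Bayes class $b$, then $n_ap_a\ge n_bp_b$, and so

$$
\alpha_bp_b-\alpha_ap_a\le(1+\gamma)p_b+\gamma p_a\le(1+\gamma)\sum_jp_j.
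$$

Dividing by $S$ and integrating completes the proof. ∎

## Appendix E: Proof of Thm. 6

Suppose the predicted class $a$ maximizes $\hat\eta_j/c_j$ for some probability vector $\hat\eta$. For any $b$, Pinsker's inequality gives

$$
\frac{\eta_b}{c_b}-\frac{\eta_a}{c_a}\le\frac{\|\eta-\hat\eta\|_1}{c_{\min}}\le\frac{\sqrt{2\,\mathrm{KL}(\eta\|\hat\eta)}}{c_{\min}}.\tag{13}
$$

**Part a).** Under this Dirichlet law, $D_a/(D_a+D_b)\sim\mathrm{Beta}(\kappa c_a,\kappa c_b)$ is independent of $(D_k)_{k\ne a,b}$. Hence (1) holds. For any consistent $\mathcal E$, inequality (13) applies with $\hat\eta=\Phi(v)$. Combine it with (3), average over $x$, and use Jensen's inequality.

**Part b).** Exactness means that $r(v)\propto v$ for all $v$. By (6), $\mu_{P_a/P_b}$ is then identically $q_a/q_b$. Lem. 2 forces $P_a/P_b=q_a/q_b$ almost surely, for all $a,b$.

**Part c).** Let $\nu=\bigotimes_j\mathrm{Gamma}(\alpha_j+1)$. Given $y$, the sampler normalizes a gamma vector $G$ whose law $\nu_y$ has density $\alpha_y/G_y$ with respect to $\nu$.

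Put $\hat\eta_j\propto\pi_jv_j/\alpha_j$. Then $U_j\propto\hat\eta_j\alpha_j/G_j$ is exactly the posterior of the label given $G$, under the prior $\hat\eta$. By the chain rule for KL, the conditional risk at $\hat\eta$ minus the conditional risk at $\eta$ equals

$$
\mathrm{KL}(\eta\|\hat\eta)-\mathrm{KL}\Big(\sum_y\eta_y\nu_y\,\Big\|\,\sum_y\hat\eta_y\nu_y\Big).\tag{14}
$$

If the first term is infinite, so is the risk, and there is nothing to prove.

We use the following contraction inequality [18]: for any probability measures $\nu_y$, the second term of (14) is at most $\tau\,\mathrm{KL}(\eta\|\hat\eta)$, where $\tau=\max_{a,b}\mathrm{TV}(\nu_a,\nu_b)$. For $a\ne b$, Jensen's inequality gives

$$
1-\mathrm{TV}(\nu_a,\nu_b)=\mathbb E_\nu\min\Big(\frac{\alpha_a}{G_a},\frac{\alpha_b}{G_b}\Big)\ge\frac1{\mathbb E_\nu[G_a/\alpha_a+G_b/\alpha_b]}\ge\frac1{2(1+1/\alpha_{\min})}.
$$

So (14) is at least $\mathrm{KL}(\eta\|\hat\eta)/\big(2(1+1/\alpha_{\min})\big)$. The unique minimizer is $\hat\eta=\eta$, that is, $v_j\propto\alpha_jp_j$. Finally, $\hat\eta_j/c_j\propto v_j$ when $q=\bar q$, so (13) and Jensen's inequality give the stated bound. ∎
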